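\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assu}{Assumption}
\newcommand{\one}{\mathbf 1}
\newcommand{\bu}{\mathbf u}
\newcommand{\bF}{\mathbf F}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\wM}{\widehat M}
\newcommand{\wg}{\widehat\gamma}

\begin{document}

\title{Exact Estimation of Cross--Sectional Dependence\\ in Short Panels with Arbitrarily Dependent Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the model of Gao, Pan, Yang and Zhang, the first $[N^{\alpha_0}]$ of $N$ units load on a serially correlated factor. We take the errors to be independent over time, remove every restriction on their dependence across units, and ask how many periods are needed to determine $[N^{\alpha_0}]$ exactly. Suppose that the loadings of the two groups are separated and that the errors have bounded variance and absolute value at most $R\le\infty$. Then order $\log\min(R,\log N)$ periods suffice, and this order is necessary when the factor takes finitely many values. For bounded errors the required length therefore does not depend on $N$, while under a variance bound alone the minimax length is of order $\log\log N$. For a continuously distributed factor there is a transition at exponential tails. Errors with tails $\exp(-x^q)$ require $(\log\log N)^{1-o(1)}$ periods if $q=1$, but only $O(\log\log\log N)$ if $q>1$. The second case includes Gaussian errors with any unknown correlation matrix.
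\end{abstract}

\section{Introduction}

The extent of cross-sectional dependence in a panel of $N$ units and $T$ periods can be measured by an exponent $\alpha_0$, defined so that $M=[N^{\alpha_0}]$ units load on a common factor. \citet{BKP16} estimate it from the variance of the cross-sectional average, which requires $\alpha_0>1/2$. \citet{GPYZ} go below $1/2$ by using a lagged autocovariance in place of the variance. Their joint estimator also uses the order of the units: the loaded units come first, and a curve is fitted to the autocovariances of the nested partial averages.

Serially independent errors contribute nothing to a lagged autocovariance, however strongly they are related across units. Yet Theorem 3 of \citet{GPYZ}, which treats such errors, assumes that their covariance matrix has bounded spectral norm. For $\alpha_0<1/2$ it also needs $T\gg N^{2-3\alpha_0}/\log^2N$, and the accuracy stated for $\alpha_0$ is of order $\{\min(N^{\alpha_0},T)^{1/2}\log N\}^{-1}$. This suggests a question. \emph{If nothing is assumed about the dependence of the errors across units, how long must the panel be to reveal $M$?} The errors may then contain any number of white-noise factors, some stronger than the factor of interest, and averaging over units need not reduce the noise.

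We show that very few periods determine $M$ exactly, and that their number is governed by the tails of the errors. The contributions are as follows; Table \ref{tab} collects the bounds.
\begin{enumerate}
\item For errors of bounded variance and absolute value at most $R$, we give an estimator that needs $O(\log D)$ periods, where $D=2+\min(R,\log N)$. It first reduces the possible values of $M$ to a shortlist by means of cross-sectional maxima. For bounded errors, the size of the list does not depend on $N$.
\item We prove that $\log D$ is the exact order for a discrete factor, and is correct up to a multiple $\log\log D$ for every factor. The lower bounds hold even if the factor is observed.
\item For a continuous factor and tails $\exp(-x^q)$ with $q>1$, the shortlist can be iterated, and $O(\log\log\log N)$ periods suffice. This fails if $q=1$, and it fails for every $q$ if the factor is discrete.
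\end{enumerate}

\begin{table}[ht]
\centering
\caption{Number of periods needed to determine $M$}\label{tab}
\smallskip
\begin{tabular}{lcc}
\hline
Errors (all of bounded variance) & Discrete factor & Continuous factor\\
\hline
bounded by a constant & $\asymp1$ & $\asymp1$\\
bounded by $R$, with $D\to\infty$ & $\asymp\log D$ & $(\log D)^{1-o(1)}$\\
tails $\exp(-x^q)$, $q>1$ & $\asymp\log\log N$ & $O(\log\log\log N)$\\
exponential tails, or no tail condition & $\asymp\log\log N$ & $(\log\log N)^{1-o(1)}$\\
\hline
\end{tabular}
\end{table}

Later estimators of factor strength include those of \citet{BKP21}, \citet{UY23} and \citet{CL24}. They need no ordering of the units, but they restrict the dependence of the errors. The use of autocovariances to remove cross-correlated white noise appears in \citet{LYB11}, where the object is the loading space. If units and periods are interchanged, $M$ becomes a common break date. That problem is studied by \citet{Bai10} and, under general dependence along the ordered index, by \citet{PPM20}. To our knowledge, the minimax number of replicates under unrestricted dependence has not been found there.

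The upper bound $\log\log N$ by itself is the familiar device of repeating each comparison in a noisy binary search \citep{KK07,Now11}. With independent noise this overhead can be removed \citep{FRPU94}. Our results say when it can be removed under arbitrary dependence. Two further tools are borrowed. We count the shortlist by encoding each candidate as a short sequence of guesses, in the manner of \citet{KW82}. One lower bound hides a step with the dyadic noise of \citet{DNPR10} and \citet{CSS11}.

Section 2 sets out the model. Section 3 defines the estimators and states the results, and Section 4 discusses what remains open. Appendix A proves the results from three lemmas, which are stated in Appendix B and proved in Appendix C.

\section{The model}

We observe
\begin{equation}\label{model}
x_{it}=\mu_i+\beta_if_t+u_{it},\qquad i=1,\dots,N;\quad t=1,\dots,T,
\end{equation}
where $N\ge2$, the $\mu_i$ are unknown constants and the factor $f_t$ is latent.

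\begin{assu}\label{A1}
The vectors $\bu_t=(u_{1t},\dots,u_{Nt})'$ are i.i.d.\ over $t$, with $Eu_{it}=0$ and $Eu_{it}^2\le\sigma^2$ for a constant $\sigma>0$.
\end{assu}

\begin{assu}\label{A2}
The loadings are nonrandom. For constants $0\le b_0<b\le B$ and an unknown $M\in\{1,\dots,N\}$, we have $b\le\beta_i\le B$ if $i\le M$ and $|\beta_i|\le b_0$ if $i>M$.
\end{assu}

\begin{assu}\label{A3}
$f_t=\sum_{j\ge0}\psi_j\zeta_{t-j}$, where $\psi_0\ne0$, $\sum_j|\psi_j|<\infty$, and the $\zeta_t$ are i.i.d.\ with mean zero and variance one, independent of the errors. The autocovariances $\gamma_h=Ef_tf_{t+h}$ satisfy $\gamma_\tau\ne0$ for a given lag $\tau\ge1$.
\end{assu}

Units $i\le M$ are called \emph{loaded}. The exponent enters only through $M$, so we set $\alpha_0=\log M/\log N$ and $\widehat\alpha=\log\wM/\log N$. We comment on the assumptions in turn.
\begin{enumerate}
\item Assumption \ref{A1} restricts only the marginal laws of $\bu_t$. We consider two kinds of subclass. For $0<R\le\infty$, the class $\cB_R$ also requires $|u_{it}|\le R$. For $q\ge1$, the class $\cE_q$ also requires $E\exp\{|u_{it}/(2\sigma)|^q\}\le2$. Thus $\cB_\infty$ is the whole class, and $\cE_2$ contains all its Gaussian members.
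\item Assumption \ref{A2} keeps the ordering of \citet{GPYZ}. It adds a gap between the two groups of loadings, so that the boundary can be located to a single unit. Proposition \ref{P2} below treats their random loadings and several factors.
\item Assumption \ref{A3} identifies the factor, since an i.i.d.\ factor could be absorbed into $\bu_t$. We call the factor \emph{discrete} if $f_t$ takes finitely many values, as does $\zeta_t+\zeta_{t-1}$ with random signs $\zeta_t$. We call it \emph{continuous} if $\zeta_t$ has a bounded density.
\end{enumerate}

Fix $\eta\in(0,1)$. For a class $\mathcal U$ of error laws, let $T^*(N,\mathcal U)$ be the least $T\ge1$ for which some estimator has $P(\wM\ne M)\le\eta$ for all $M$, all means, all admissible loadings and all error laws in $\mathcal U$. Positive constants $c,C$, and the tuning of the estimators, may depend on $\eta,\sigma,b_0,b,B,\tau,q$ and the law of the factor. The constants do not depend on $N$, $M$, $R$, the individual loadings or the error law.

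\section{The estimation method}

The method has two steps. Each starts from a set $S\subset\{1,\dots,N\}$ of candidates for $M$ and uses periods that have not been used before.

\subsection{Bisection by autocovariances}

Take $J$ consecutive blocks of $\ell+\tau$ periods. With time counted from the start of a block, put
\[
\wg(y,z)=\frac1\ell\sum_{t=1}^\ell y_tz_{t+\tau}-\Big(\frac1\ell\sum_{t=1}^\ell y_t\Big)\Big(\frac1\ell\sum_{t=1}^\ell z_{t+\tau}\Big).
\]
A block votes that unit $i$ is loaded if $|\wg(x_i,x_i)|>\frac12(b^2+b_0^2)|\gamma_\tau|$. The unit is declared loaded if more than half of the blocks vote so. Since unit $i$ is loaded exactly when $M\ge i$, a binary search in $S$ returns an estimate $\wM$ after testing at most $\lceil\log_2|S|\rceil$ units.

\subsection{A shortlist from cross-sectional maxima}

Choose an integer $m\ge1$ and numbers $0<\delta\le\rho$. From the $2m$ periods after time $t_0$, form
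\[
y_{ij}=x_{i,t_0+2j}-x_{i,t_0+2j-1}=\beta_ig_j+e_{ij},\qquad j=1,\dots,m,
\]
where $g_j$ and $e_{ij}$ are the corresponding differences of the factor and the errors.

A \emph{segment} is a nonempty set of consecutive elements of $S$. To \emph{process} a segment $I$, do the following for each $j\le m$.
\begin{enumerate}
\item Find the first and last elements, $i^-$ and $i^+$, of $\{i\in I:\ y_{ij}\ge\max_{l\in I}y_{lj}-\delta\}$.
\item Mark $i^+$, and mark the predecessor of $i^-$ in $S$ if there is one.
\item Make $\{i\in I:i<i^-\}$ and $\{i\in I:i>i^+\}$, when nonempty, children of $I$.
\end{enumerate}
Begin with $S$ as generation $0$, and process generations $0,\dots,K$, where $K=\lceil2m(B+1)\rho/\delta\rceil$. The shortlist $S'$ consists of the marked units and $\max S$. Each segment produces at most $2m$ marks and $2m$ children, so
\begin{equation}\label{size}
|S'|\le(2m)^{K+2},
\end{equation}
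whatever the size of $S$. There are at most $|S|^2$ distinct segments and none needs to be processed twice, so the running time is polynomial.

The idea is as follows. Suppose that $I$ contains the boundary and that, for some $j$, the maxima on its two sides differ by more than $\delta$. The near-maximal units then lie on one side, and one child removes them while keeping the boundary. This lowers a maximum, which can happen only a limited number of times. The method could stall if the two maxima nearly agreed for every $j$. As the endpoints of $I$ vary, the factor paths causing agreement form an essentially two-parameter family in $\mathbb R^m$. A factor that is independent of the errors is unlikely to fall near that family.

\subsection{Asymptotic properties}

Assumptions \ref{A1}--\ref{A3} are in force, and $D=2+\min(R,\log N)$. The first bound is attained by bisection, preceded by one shortlist when $R<\log N$.

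\begin{thm}\label{T1}
For all $N$ and $R$, we have $T^*(N,\cB_R)\le C\log D$.
\end{thm}

For bounded errors, no relation between $N$ and $T$ is needed. For light-tailed errors, a shorter list has a smaller largest error in the next batch of periods, and this permits a still shorter list.

\begin{thm}\label{T2}
If the factor is continuous and $q>1$, then $T^*(N,\cE_q)\le C\log\log\log N$ for all large $N$.
\end{thm}

The next theorem gives the lower bounds.

\begin{thm}\label{T3}
Consider any of the following cases.

(i) The factor is discrete, $\mathcal U=\cB_R$, $D\to\infty$ and $T\le c\log D$.

(ii) The factor is discrete, $\mathcal U=\cE_q$ with $q\ge1$, $N\to\infty$ and $T\le c\log\log N$.

(iii) The factor is arbitrary, $\mathcal U=\cB_R\cap\cE_1$, $D\to\infty$ and $T\le\log D/(5\log\log D)$.

\noindent If $c$ is small enough, then for every sequence of estimators the infimum of $P(\wM=M)$ over $M$ and $\mathcal U$ tends to zero. This holds even if $\mu_i=0$, $\beta_i=b\one\{i\le M\}$, and the factor is observed.
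\end{thm}

Theorems \ref{T1}--\ref{T3} give all entries of Table \ref{tab}. They also determine the accuracy of $\widehat\alpha$ in panels too short for exact recovery.

\begin{prop}\label{P1}
Let $T^\circ(\epsilon)$ be the least $T$ such that, for every $N$, some estimator has $P(|\widehat\alpha-\alpha_0|>\epsilon)\le\eta$ throughout the model. As $\epsilon\to0$, $T^\circ(\epsilon)=O(\log\log(1/\epsilon))$. For a discrete factor this order is exact.
\end{prop}

Thus the error in $\alpha_0$ can be made doubly exponentially small in $T$, uniformly in $N$. Finally, weak dependence can also be dropped under the original loading assumption of \citet{GPYZ}.

\begin{prop}\label{P2}
Replace $\beta_if_t$ in \eqref{model} by $\boldsymbol\beta_i'\bF_t$ and keep only Assumption \ref{A1}. Let $\bF_t$ be stationary and ergodic, of fixed dimension, with mean zero and finite variance. Let $\boldsymbol\beta_1,\dots,\boldsymbol\beta_M$ be i.i.d.\ from a fixed law with mean $\boldsymbol\mu_v$ and finite variance, and let $\|\sum_{i=M+1}^n\boldsymbol\beta_i\|$ be bounded by a fixed constant for $M<n\le N$. Suppose that loadings, factors and errors are independent and that $\kappa_\tau=\boldsymbol\mu_v'E(\bF_t\bF_{t+\tau}')\boldsymbol\mu_v\ne0$. There is a constant $C$, depending also on these fixed quantities, such that for $T\ge C\log\log(16N)$ some estimator satisfies
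\[
P\Big(|\widehat\alpha-\alpha_0|\le\frac{C}{N^{\alpha_0}\log N}\Big)\ge1-\eta .
\]
\end{prop}

\section{Conclusions and discussion}

In an ordered panel with serially independent errors, serial correlation of the factor makes weak cross-sectional dependence of the errors unnecessary. Dropping that assumption costs at most order $\log\log N$ periods, and this cost cannot be avoided in general. For bounded errors it costs a constant.

For discrete factors all our bounds match. For continuous factors two gaps remain. Theorems \ref{T1} and \ref{T3}(iii) differ by a multiple $\log\log D$, and we do not know whether $\log\log\log N$ in Theorem \ref{T2} can be replaced by a constant. The results concern orders of magnitude: the constants have not been optimized and we report no numerical work. Like the joint estimator of \citet{GPYZ}, the method relies on a known ordering of the units.

\section*{Appendix A: Proofs of the main results}
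\renewcommand{\theequation}{A.\arabic{equation}}\setcounter{equation}{0}

The proofs use Lemmas \ref{L1}--\ref{L3} of Appendix B and the concentration function
\[
Q(\delta)=\sup_{a\in\mathbb R}P\big\{a\le\psi_0\zeta_1\le a+14\delta/(b-b_0)\big\}.
\]

\subsection*{A.1\quad Proof of Theorem \ref{T1}}

If $R\ge\log N$, apply Lemma \ref{L1} to $S=\{1,\dots,N\}$.

Suppose that $R<\log N$. Since $\zeta_1$ is not constant, we can fix $\delta\in(0,1]$ with $Q(\delta)<1$. Form the shortlist of $\{1,\dots,N\}$ with $m=\lceil C_1\log D\rceil$ and $\rho=2R+m$. Then $|e_{ij}|\le\rho$ and $\rho\le3me^{m/C_1}$, so Lemma \ref{L2} gives
\[
P(M\notin S')\le4\gamma_0/m+Cm^6\{e^{4/C_1}Q(\delta)\}^m,
\]
with $C$ independent of $C_1$. As $m\ge C_1\log2$, this is at most $\eta/2$ when $C_1$ is large. By \eqref{size}, $\log|S'|\le CD^2$. Lemma \ref{L1} then finds $M$ in $S'$ from $C\log D$ further periods, with additional error probability at most $\eta/2$. \qed

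\subsection*{A.2\quad Proof of Theorem \ref{T2}}

Fix $\theta\in(1/q,1)$, and put $\nu=(1-\theta)/3$ and $m=\lceil5/\nu\rceil$. Suppose that earlier periods have produced a set $S$ with $\log|S|\le h$, where $h\ge1$ is nonrandom. Form its shortlist with $\rho=h^\theta$ and $\delta=h^{-\nu}$. The new errors are independent of $S$, so
\[
P\Big(\max_{i\in S,\,j\le m}|e_{ij}|>\rho\Big)\le4m\exp\{h-h^{\theta q}/(4\sigma)^q\}.
\]
The bounded density gives $Q(\delta)\le C\delta$, so the last term in Lemma \ref{L2} is at most $Ch^{4(\theta+\nu)-\nu m}\le C/h$. Use $\theta q>1$, \eqref{size} and $\theta+2\nu=1-\nu$. For all $h$ above a constant $h_*$ we obtain
\[
P(M\in S\setminus S')\le Ch^{-\theta},\qquad\log|S'|\le Ch^{\theta+\nu}\le h^{1-\nu}.
\]

Start with all units and $h_0=\log N$, and repeat with $h_{r+1}=h_r^{1-\nu}$ as long as $h_r\ge h_*$. There are $O(\log\log\log N)$ rounds of $2m$ periods each. Enlarge $h_*$ so that $h_*^\nu\ge2$. Then $h_r$ is at least halved in every round, and the probability of ever losing $M$ is at most $Ch_*^{-\theta}/(1-2^{-\theta})$. This is at most $\eta/2$ for large $h_*$. The final list has at most $e^{h_*}$ elements, and Lemma \ref{L1} completes the search in a bounded number of periods. \qed

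\subsection*{A.3\quad A family of error laws}

We construct errors that occasionally create false boundaries. A false boundary carries false boundaries of its own, generated by the same rule as those around the true one. The errors must be independent of the factor, so they have to guess its value.

The parameters are integers $k,L\ge1$ with $2n^L\le N$, where $n=2^k$; probabilities $p,\pi\in(0,1]$; a number $s\ge0$; and a symmetric law for the guess $w$. Write $\langle z\rangle$ for the multiple of $s/L$ nearest to $z$, with $\langle z\rangle=0$ if $s=0$. A \emph{mask} is a random vector
\begin{equation}\label{mask}
G_h=sk^{-1/2}\sum_{I\ni h}\Gamma_I,\qquad h=1,\dots,n.
\end{equation}
Here $I$ runs over the dyadic subintervals of $\{1,\dots,n\}$ of lengths $1,2,4,\dots,n/2$, and the $\Gamma_I$ are independent standard normal variables. Each $G_h$ is $\mathcal N(0,s^2)$.

Take the ordered $n$-ary tree of depth $L$. Its $z$th leaf holds units $2z-1$ and $2z$; units beyond $2n^L$ are identically zero. Each internal node $v$ has a \emph{pointer} $\omega(v)\in\{1,\dots,n\}$ to one of its children. The pointers are independent, uniform, and the same in all periods. Following them from the root gives the \emph{true path}, and $M$ is the first unit of the leaf where it ends.

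In period $t$, each node has a \emph{state}, consisting of a pair $(a,a')$ and a status, awake or asleep. The root is awake and has the pair $(bf_t,0)$. Independently for each internal node and period, draw a $\mathrm{Bernoulli}(p)$ variable $\chi$, $\mathrm{Bernoulli}(\pi)$ variables $\xi_1,\dots,\xi_n$, a guess $w$, and masks $G,G'$. These are independent of each other, of the pointers and of the factor. The node \emph{fires} if it is awake and $\chi=1$. With $j=\omega(v)$ and $d=a-a'$, its children receive the following states.

If $v$ does not fire, child $h$ has the pair
\begin{equation}\label{quiet}
(a,a)\ \text{ if }h<j,\qquad(a,a')\ \text{ if }h=j,\qquad(a',a')\ \text{ if }h>j.
\end{equation}
Child $j$ inherits the status of $v$, and the others are asleep.

If $v$ fires, child $h$ has the pair $(a+H_h-\langle G_j\rangle,\ a'+H'_h-\langle G'_j\rangle)$, where
\begin{equation}\label{fire}
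H_h=G_h-(d-w)\one\{h>j\},\qquad H'_h=G'_h+(d-w)\one\{h<j\}.
\end{equation}
It is awake if and only if $h=j$ or $\xi_h=1$.

The pair at a leaf gives the observations on its two units in period $t$. Lemma \ref{L3} shows that, for each value of the pointers, this is a panel of the form \eqref{model}.

\subsection*{A.4\quad Proof of Theorem \ref{T3}}

The infimum of $P(\wM=M)$ is at most its average over the pointers. By Lemma \ref{L3}, it is enough to choose the parameters so that the errors lie in $\mathcal U$, condition \eqref{fano} holds, and $L\Lambda\to\infty$ in probability.

(i) Let $W$ be a finite symmetric set containing all values of $bf_t$, let $w_0=\max W$, and let $w$ be uniform on $W$. Take $s=0$, $\pi=1$ and $k=2$, so that \eqref{fano} holds. Lemma \ref{L3}(i) gives
\[
|u_{it}|\le w_0Z\le w_0L,\qquad Eu_{it}^2\le w_0^2\sum_{r\ge1}(2r-1)p^r.
\]
Fix $p$ so small that the last sum, with its factor $w_0^2$, is at most $\sigma^2$. Take $L=\lfloor c_1D\rfloor$ with $c_1$ so small that $w_0L\le R$ and $2\cdot4^L\le N$ for large $D$. Here $\Lambda=(p/|W|)^T$, and $L\Lambda\to\infty$ if $T\le\log D/\{2\log(|W|/p)\}$.

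(ii) Keep $w$ and $s=0$, and decrease $p$ if necessary so that $p\le\frac12\exp\{-(w_0/2\sigma)^q\}$. Take
\[
L=\lfloor(\log N)^{1/(q+2)}\rfloor,\qquad\pi=\tfrac12\exp\{-(w_0L/2\sigma)^q\},\qquad k=2+\lceil2T\log_2(1/\pi)\rceil.
\]
Then \eqref{fano} holds. Also $kL=O(TL^{q+1})=o(\log N)$, so the tree fits in the panel. The variance bound is as in (i). Separating the cases $Z=0$, $Z=1$ and $Z\ge2$ gives
\[
E\exp\{|u_{it}/2\sigma|^q\}\le1+p\,e^{(w_0/2\sigma)^q}+\pi e^{(w_0L/2\sigma)^q}\le2.
\]
Again $\Lambda=(p/|W|)^T$, so $L\Lambda\to\infty$ if $T\le c\log\log N$ with $c$ small.

(iii) Take $L=\lfloor\sqrt D\rfloor$, $p=1/2$, $\pi=1$ and $k=\lceil10T\log L\rceil$. For large $D$, condition \eqref{fano} holds, and $2n^L=e^{o(D)}\le N$. Let $w$ have density $(2s)^{-1}e^{-|w|/s}$.

There is an absolute constant $a_0>0$ such that $e^{a_0}\le3/2$ and $E\exp(a_0Y_r/s)\le5/4$ in Lemma \ref{L3}(i). Since $P(Z\ge r)\le2^{-r}$, we have $E(5/4)^Z\le4/3$. Hence $E\exp(a_0|u_{it}|/s)\le2$. Choose $s=a_0\sigma/2$. Then $E\exp(2|u_{it}|/\sigma)\le2$, which implies both the variance bound and the condition defining $\cE_1$.

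If $|d-bf_t|\le s$, then $P(|w-d|\le s/k)\ge k^{-1}\exp(-2-b|f_t|/s)$. As $\log k\le(2+o(1))\log\log D$,
\[
\log(1/\Lambda)\le T\log k+O_P(T)\le\{2/5+o_P(1)\}\log D.
\]
Thus $L\Lambda\to\infty$ in probability.

If $R<\infty$, replace $\bu_t$ by the zero vector whenever $\max_i|u_{it}|>R$. The new vectors are still i.i.d., symmetric and independent of the factor, and their law is in $\cB_R\cap\cE_1$. The panel changes with probability at most $4Tn^Le^{-2R/\sigma}$, which tends to zero because $R\ge D-2$. \qed

\subsection*{A.5\quad Proof of Proposition \ref{P1}}

Let $n=\lceil1/\epsilon\rceil$ and keep only the units $\lceil N^{r/n}\rceil$, $r=0,\dots,n$. Such a unit is loaded exactly when $r/n\le\alpha_0$. Theorem \ref{T1}, applied to this subpanel with $R=\infty$, determines $\lfloor n\alpha_0\rfloor$ from $O(\log\log n)$ periods.

Conversely, let $n=\lfloor1/(3\epsilon)\rfloor$. From a panel of $n$ units with boundary $M$, build one of $2^n$ units. Its first unit copies unit $1$, and its units in $(2^{r-1},2^r]$ copy unit $r$, for $r=1,\dots,n$. The assumptions are preserved and the new exponent is $M/n$. An estimate within $\epsilon$ of it determines $M$. Hence $T^\circ(\epsilon)\ge T^*(n,\cB_\infty)$, and Theorem \ref{T3}(i) applies. \qed

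\subsection*{A.6\quad Proof of Proposition \ref{P2}}

Extend the panel by zero series for $i>N$. A \emph{window} is an integer interval $(rh,(r+1)h]$, where $r\in\mathbb Z$ and $h$ is a power of two. Test a window by applying the majority vote of Section 3.1 to its average series, with threshold $|\kappa_\tau|/2$. Windows of nonpositive integers are declared loaded.

Start with $z=0$ and $h=2^{\lceil\log_2N\rceil}$. Let $A$ count the windows declared loaded among the four of length $h/2$ in $(z-h,z+h]$. Replace $(z,h)$ by $(z-h+Ah/2,\ h/2)$, and repeat while $h>h_*$, where $h_*$ is a fixed power of two. Return $\wM=\max(z,1)$.

Call a window of length $h\in[h_*,N]$ \emph{relevant} if it lies in $(M-4h,M]$ or in $(M,M+4h]$. If all relevant windows are classified correctly, induction shows that $z$ stays a multiple of $h$ and that $|z-M|\le h$ at every step. The decision on a window containing both $M$ and $M+1$ does not matter. Then $|\wM-M|\le h_*$, which gives the stated accuracy.

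There are at most eight relevant windows of each length, and they are nonrandom. Fix $\varepsilon>0$. For a relevant window in $[1,M]$, Chebyshev's inequality puts the average loading within $\varepsilon$ of $\boldsymbol\mu_v$, except with probability $C/(h\varepsilon^2)$. For one beyond $M$, the average loading has norm at most $C/h$. So, for large $h_*$, all these averages are within $\varepsilon$ of $\boldsymbol\mu_v$ or of $\mathbf0$, respectively, with probability at least $1-\eta/2$. Condition on such loadings.

Now follow the proof of Lemma \ref{L1}. Call a block regular if its lag-$\tau$ sample autocovariance matrix of $\bF_t$ is within $\varepsilon$ of the population matrix and $\sum\|\bF_t\|^2\le2\ell E\|\bF_1\|^2$. For small $\varepsilon$, the common-component term of $\wg$ in a regular block is within $|\kappa_\tau|/4$ of $\kappa_\tau$ or of $0$, respectively. The average error of a window is i.i.d.\ over time with variance at most $\sigma^2$, so \eqref{rem} holds for the other terms. For large $\ell$, it follows as in that proof that some relevant window is misclassified with probability at most $\eta/4+8\log_2(2N)e^{-J/32}$. This is at most $\eta/2$ for $J\ge C\log\log(16N)$. \qed

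\section*{Appendix B: Some lemmas}
\renewcommand{\theequation}{B.\arabic{equation}}\setcounter{equation}{0}

In the first two lemmas, $S$ is a nonempty set determined by the observations up to a nonrandom time $t_0$, and the procedure uses periods after $t_0$.

\begin{lem}\label{L1}
Suppose that $|S|\le n$, with $n$ nonrandom. For suitable $\ell$ and $J$, bisection uses at most $C\log\log(16n)$ periods and satisfies $P(M\in S,\ \wM\ne M)\le\eta/2$.
\end{lem}

\begin{lem}\label{L2}
For all $m\ge1$ and $0<\delta\le\rho$, the shortlist satisfies
\[
P(M\in S\setminus S')\le\frac{4m\gamma_0}{\rho^2}+P\Big(\max_{i\in S,\,j\le m}|e_{ij}|>\rho\Big)+Cm^2\Big(\frac\rho\delta\Big)^4Q(\delta)^m,
\]
where $C$ depends only on $B$.
\end{lem}

\begin{lem}\label{L3}
The construction of Section A.3 has the following properties.

(i) Given the pointers, \eqref{model} holds with $\mu_i=0$ and $\beta_i=b\one\{i\le M\}$. The vectors $\bu_t$ are i.i.d., symmetric and independent of the factor. For each $i$ and $t$,
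\[
|u_{it}|\le s+Y_1+\dots+Y_Z,\qquad Z\le L,\qquad P(Z\ge r)\le p^r\pi^{r-1}\quad(r\ge1).
\]
Here $Z,Y_1,Y_2,\dots$ are independent, and each $Y_r$ is the sum of the absolute values of a guess and of two $\mathcal N(0,s^2)$ variables.

(ii) There is an absolute constant $C_0$ such that, if
\begin{equation}\label{fano}
k\log2\ge2\log2+2T\big\{\log(1/\pi)+(2\log L+C_0)\one\{s>0\}\big\},
\end{equation}
then every estimator based on the panel and the factor satisfies
\[
P(\wM=M)\le E\exp(-L\Lambda/4),\qquad\Lambda=p^T\prod_{t=1}^T\ \inf_{|d-bf_t|\le s}P(|w-d|\le s/k).
\]
The probability on the left includes the randomness of the pointers.
\end{lem}

\section*{Appendix C: Proofs of the lemmas}
\renewcommand{\theequation}{C.\arabic{equation}}\setcounter{equation}{0}

\begin{proof}[Proof of Lemma \ref{L1}]
Put $\Delta=\frac12(b^2-b_0^2)|\gamma_\tau|$. A vote on unit $i$ is correct if $|\wg(x_i,x_i)-\beta_i^2\gamma_\tau|<\Delta$. Call a block \emph{regular} if $B^2|\wg(f,f)-\gamma_\tau|\le\Delta/2$ and the sum of $f_t^2$ over the block is at most $2\ell\gamma_0$. By the ergodic theorem, a block is irregular with probability at most $\eta/16$ when $\ell$ is large. By Markov's inequality, at most $J/4$ blocks are irregular, except with probability $\eta/4$.

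Condition on a factor path with this property and on the errors up to $t_0$. This fixes $S$ and leaves the law of the later errors unchanged. In each block,
\[
\wg(x_i,x_i)-\beta_i^2\wg(f,f)=\beta_i\wg(f,u_i)+\beta_i\wg(u_i,f)+\wg(u_i,u_i).
\]
In a regular block, each of the first two terms has mean zero and variance at most $2B^2\sigma^2\gamma_0/\ell$. The products $u_{it}u_{i,t+\tau}$ are centred and uncorrelated, so $E|\wg(u_i,u_i)|\le\sigma^2(\ell^{-1/2}+\ell^{-1})$. Hence, conditionally,
\begin{equation}\label{rem}
E\big|\wg(x_i,x_i)-\beta_i^2\wg(f,f)\big|\le C\ell^{-1/2}.
\end{equation}

Fix $\ell$ so large that a regular block votes wrongly with probability at most $1/8$. A wrong decision needs at least $J/4$ wrong votes from regular blocks, and these votes are conditionally independent. By Hoeffding's inequality, this has probability at most $e^{-J/32}$.

If $M\in S$, an error-free search tests at most $\log_2(2n)$ units, and they are determined by $S$ and $M$. The actual search succeeds if the decisions on these units are correct. A union bound with $J=\lceil32\log\{4\log_2(2n)/\eta\}\rceil$ completes the proof.
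\end{proof}

\begin{proof}[Proof of Lemma \ref{L2}]
Since $Eg_j^2\le4\gamma_0$, the first two terms cover the event that some $|g_j|$, or some $|e_{ij}|$ with $i\in S$, exceeds $\rho$. We work outside this event, so $|y_{ij}|\le(B+1)\rho$. We may assume that $M\in S$ and $M<\max S$. Let $M^+$ be the successor of $M$ in $S$. For $l,r\in S$ with $l\le M<r$, define
\[
U_j(l,z)=\max_{i\in S,\ l\le i\le M}(\beta_iz+e_{ij}),\qquad V_j(r,z)=\max_{i\in S,\ M<i\le r}(\beta_iz+e_{ij}).
\]

\textbf{Step 1.} We show that $M\in S'$ unless there are $l$ and $r$ such that
\begin{equation}\label{tie}
|U_j(l,g_j)-V_j(r,g_j)|\le\delta\qquad\text{for all }j\le m.
\end{equation}
Suppose that no pair satisfies \eqref{tie}. Let $I$ be a processed segment that contains $M$ and $M^+$, with endpoints $l$ and $r$. Choose $j$ for which the inequality in \eqref{tie} fails.

If $U_j(l,g_j)>V_j(r,g_j)+\delta$, then $i^+\le M$. Either $i^+=M$, so that $M$ is marked, or the child $\{i\in I:i>i^+\}$ contains $M$ and $M^+$. If $V_j(r,g_j)>U_j(l,g_j)+\delta$, then $i^-\ge M^+$. Either $i^-=M^+$, so that $M$ is marked, or the child $\{i\in I:i<i^-\}$ contains $M$ and $M^+$.

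On passing to this child, the $j$th maximum falls by more than $\delta$ and no other maximum rises. So $\Phi(I)=\sum_j\max_{i\in I}y_{ij}$ falls by more than $\delta$. Since $|\Phi|\le m(B+1)\rho$, this cannot happen $K$ times in succession. Therefore $M$ is marked.

\textbf{Step 2.} We reduce the pairs $(l,r)$ to a set whose size does not depend on $|S|$. Condition on all errors and on $\zeta_t$ for $t\le t_0$. This fixes $S$ and the functions $U_j$ and $V_j$, which are $B$-Lipschitz in $z$.

Choose a grid $\mathcal Z\subset[-\rho,\rho]$ of at most $B\rho/\delta+1$ points, such that every point of $[-\rho,\rho]$ is within $\delta/B$ of the grid. Attach to $l$ the integer array
\[
\big(\lfloor U_j(l,z)/\delta\rfloor:\ j\le m,\ z\in\mathcal Z\big).
\]
Each entry is monotone in $l$, so it changes at most $2(B+1)\rho/\delta+1$ times as $l$ increases. There are therefore at most $Cm(\rho/\delta)^2$ distinct arrays. Choose one representative $l$ for each. If $l$ and $l'$ have the same array, then $|U_j(l,z)-U_j(l',z)|\le3\delta$ for all $j$ and all $|z|\le\rho$.

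Do the same for $r$ and $V_j$. Then \eqref{tie} implies that one of at most $Cm^2(\rho/\delta)^4$ representative pairs satisfies
\begin{equation}\label{tie2}
|U_j(l,g_j)-V_j(r,g_j)|\le7\delta\qquad\text{for all }j\le m.
\end{equation}

\textbf{Step 3.} Fix a representative pair. By Assumption \ref{A2}, the function $z\mapsto U_j(l,z)-V_j(r,z)$ increases at rate at least $b-b_0$. So \eqref{tie2} confines each $g_j$ to a fixed interval of length at most $14\delta/(b-b_0)$. Now $g_j$ is $\psi_0\zeta_{t_0+2j}$ plus a function of earlier innovations, and those innovations also determine $g_1,\dots,g_{j-1}$. Successive conditioning shows that \eqref{tie2} has probability at most $Q(\delta)^m$. A union bound over the representative pairs proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L3}]
(i) Fix the pointers. By \eqref{fire}, firing adds to the pair in \eqref{quiet} the increment
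\begin{equation}\label{inc}
\big(w\one\{h>j\}+G_h-\langle G_j\rangle,\ \ -w\one\{h<j\}+G'_h-\langle G'_j\rangle\big).
\end{equation}
Neither this increment nor the set of firing nodes involves the factor. Rule \eqref{quiet} copies one coordinate of the parent into each coordinate of the child, in a way fixed by the pointer. Thus $x_{it}$ is one coordinate of the root plus one coordinate of \eqref{inc} from each firing ancestor. The root coordinate is $bf_t$ for $i\le M$ and $0$ for $i>M$.

The remaining sum is $u_{it}$. The vectors $\bu_t$ are therefore i.i.d.\ and independent of the factor. Reversing the signs of all guesses and masks reverses $\bu_t$ almost surely, which proves symmetry.

Consider the path from the root to unit $i$. Rounding errors along it total at most $s/2$. An ancestor at which the path follows the pointer contributes only such an error. List the other ancestors from the top. If the $r$th of them fires, it contributes at most $Y_r=|w|+|G_h|+|G_j|$ beyond rounding, with $G'$ in place of $G$ when the second coordinate is used. The $(r+1)$th is awake only if the $r$th fires and has $\xi_h=1$ for the child on the path. Hence those that fire are the first $Z$ in the list, and $P(Z\ge r)\le p^r\pi^{r-1}$. The variable $Z$ depends only on the Bernoulli variables, and the $Y_r$ come from different nodes. This proves (i).

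\medskip
(ii) Condition on the factor throughout.

\textbf{Step 1.} We give the estimator more information. For each internal node $v$ and each period, reveal whether $v$ fires. If it does not, reveal its pointer. If it does, reveal $w$, $H$, $H'$, the two numbers $\langle G_j\rangle$ and $\langle G'_j\rangle$, and the set of awake children. Call this information, over all $T$ periods, the \emph{record} of $v$. The states and record of a node determine the states of its children, so the records determine the panel.

Generate the nodes from the top down. Given all earlier pointers and records, $\omega(v)$ is uniform. The law of the record of $v$ depends only on $\omega(v)$ and the states of $v$, and those states are functions of earlier records. The likelihood is thus a product with one factor for each pointer. Given all records, the pointers are therefore independent, and the posterior $\Pi_v$ of $\omega(v)$ is computed from the states and record of $v$ alone.

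Let $\Pi(z)$ be the posterior probability that leaf $z$ is the true leaf, and let $v_0,\dots,v_{L-1}$ be the internal nodes of the true path. Then
\begin{equation}\label{post}
P(\wM=M)^2\le\Big(E\max_z\Pi(z)\Big)^2\le E\sum_z\Pi(z)^2=E\prod_{l=0}^{L-1}\Pi_{v_l}(\omega(v_l)).
\end{equation}
The equality holds because both sides equal the expected posterior probability of the true leaf.

\textbf{Step 2.} Condition on the pointers and records of $v_0,\dots,v_{l-1}$. This fixes $v=v_l$ and its states, while its pointer and its own random inputs keep their original law. The node is awake in every period. Along the true path only rounding errors are added, so its difference $d_t=a-a'$ in period $t$ satisfies $|d_t-bf_t|\le s$.

Let $\mathcal A$ be the event that $v$ fires in all periods and that its guesses satisfy $|w_t-d_t|\le s/k$ for all $t$. This event is determined by the record, is independent of $\omega(v)$, and has probability at least $\Lambda$. Condition further on $\mathcal A$ and on the guesses. We bound the mutual information between $j=\omega(v)$ and the record.

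Each of the sets $\{h>j\}$ and $\{h<j\}$ is a disjoint union of at most $k$ of the intervals in \eqref{mask}. If $s>0$, the vector $H$ is thus obtained from a mask by shifting at most $k$ of the $\Gamma_I$, each by at most $k^{-1/2}$. Its Kullback--Leibler divergence from a mask is at most $1/2$, and the same holds for $H'$. If $s=0$, then $H=H'=0$. The indicator vector of the awake children has divergence $\log(1/\pi)$ from $(\xi_1,\dots,\xi_n)$. These objects are independent given $j$, and the reference laws do not depend on $j$. Over all periods, their mutual information with $j$ is therefore at most $T\{\log(1/\pi)+\one\{s>0\}\}$.

The rounded numbers add at most their entropy, and they vanish if $s=0$. If $s>0$, the integer $L\langle G_j\rangle/s$ has expected absolute value at most $L+1$. Comparison with the law on $\mathbb Z$ proportional to $e^{-|z|/L}$ bounds its entropy by $\log L$ plus an absolute constant. The total mutual information is thus at most
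\[
\mathcal I=T\big\{\log(1/\pi)+(2\log L+C_0)\one\{s>0\}\big\}.
\]

By Fano's inequality and \eqref{fano}, no rule guesses $j$ with conditional probability above $(\mathcal I+\log2)/\log n\le1/2$. This applies to a guess drawn from $\Pi_v$, whose success probability is the conditional mean of $\Pi_v(\omega(v))$. Outside $\mathcal A$ we bound $\Pi_v(\omega(v))$ by one. Given the earlier nodes of the true path, the $l$th factor in \eqref{post} therefore has mean at most $1-\Lambda/2$.

Successive conditioning in \eqref{post} gives $P(\wM=M)\le(1-\Lambda/2)^{L/2}\le\exp(-L\Lambda/4)$. Averaging over the factor proves (ii).
\end{proof}

\end{document}
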